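# The polynomial price of fully Bayesian adaptation for linear functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arbel, Gayraud and Rousseau found that an adaptive sieve prior estimates a linear functional of a $\beta$-Sobolev signal with risk at least $n^{-(2\beta-1)/(2\beta+1)}$, up to logarithms. We prove that this exponent is a limit of Bayes' rule itself. Every adaptive prior that does not depend on $n$ is subject to it for almost every functional with bounded coefficients, and one such prior attains it exactly. For arbitrary estimators, and for priors depending on $n$, the exact rate is $(\sqrt{\log n}/n)^{(4\beta-2)/(4\beta+1)}$, which is faster by a power of $n$. This is an instance of a general principle: up to a factor $n^{o(1)}$, an adaptive Bayes estimator does no better on the hardest single member of a class of functionals than a minimax estimator does on all members simultaneously. A similar separation holds in density estimation.

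## 1 Introduction

A posterior distribution is computed once and is then used to answer many questions. We study what this costs when the smoothness of the parameter is unknown. Consider the white noise model in sequence form,
$$X_j^n=\theta_j+n^{-1/2}\xi_j,\qquad j\ge1,\tag{1}$$
where $\theta\in l^2$, the $\xi_j$ are independent standard Gaussian variables, and $n\ge1$ is real. For $\beta>1/2$ and $L>0$, let
$$\Theta_\beta(L)=\Big\{\theta:\sum_j j^{2\beta}\theta_j^2\le L\Big\}.$$
A functional $a(\theta)=\sum_j a_j\theta_j$ with $|a_j|\le1$ can be estimated on this ball with quadratic risk of order $n^{-(2\beta-1)/(2\beta)}$. If $\beta$ is known, one Gaussian prior achieves this for all such functionals (Knapik et al., 2011). If $a$ is given, adaptation to $\beta$ costs a frequentist at most a logarithm (Lepski, 1990; Cai and Low, 2005).

Arbel, Gayraud and Rousseau (2013) showed that their sieve prior, which adapts in $l^2$, has risk at least of order $n^{-(2\beta-1)/(2\beta+1)}/\log^2n$ for the point value $\sum_j\theta_j$. They suggested that the failure reflects a general affinity of Bayesian methods for losses related to the Kullback–Leibler divergence. They also asked whether a fully Bayesian procedure can estimate $\sum_j a_j\theta_j$ adaptively.

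We answer this question for a prior chosen before both the sample size and the functional are known. Call a prior *fixed* if it does not depend on $n$. Among procedures whose risk exponent tends to 1 as $\beta\to\infty$, the best rates valid for all bounded $a$ are as follows.

| Procedures allowed | Best quadratic risk on $\Theta_\beta(L)$ |
|---|---|
| Any estimator of $\theta$, or any prior depending on $n$ | $v_n^F(\beta)=(\sqrt{\log n}/n)^{(4\beta-2)/(4\beta+1)}$ |
| Any fixed prior | $v_n^B(\beta)=n^{-(4\beta-2)/(4\beta+2)}$ |

Both rates are exact up to constants, and both lower bounds hold for almost every individual functional. The exponent found for the sieve prior is therefore the best that a fixed prior can achieve, although a simple estimator improves on it. For $\beta=1$, the exponent is $1/2$ with known smoothness, $2/5$ with adaptation, and $1/3$ with fully Bayesian adaptation. No assumption is made on the form, support or tails of the prior.

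The reason is the following. A signal spread over $k$ coordinates can be detected once $n\|\theta\|^2$ exceeds $\sqrt k$. A frequentist may then stop shrinking these coordinates, which removes the bias of every functional. A fixed prior that performs well at the origin cannot stop shrinking until $n\|\theta\|^2$ is of order $k$.

Several earlier results are close to ours. Szabó (2014) obtained the exponent of $v_n^B$ as a lower bound for a particular empirical Bayes procedure. Bickel and Ritov (2003) and Cai et al. (2007) exhibited conflicts between functionals and global optimality on the same class. Those conflicts affect frequentist estimators too, and Ritov et al. (2014) discussed their Bayesian consequences. We do not require global optimality. The slowness of Bayesian model averaging in moving to a larger model was studied by van Erven et al. (2012), where it typically costs a logarithm. On the positive side, Gao and Zhou (2016) showed that a fixed prior can adapt at no cost in $l^2$. Hoffmann et al. (2015) obtained adaptation in the supremum norm with wavelet priors. Our results do not exclude priors of this kind, which are designed for a prescribed null set of functionals such as the point evaluations.

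Section 2 gives an inequality for general classes of parameters and functionals, followed by examples. Section 3 establishes the two exact rates and returns to the pointwise loss. The Appendix contains the proofs.

### Notations

We write $\|\cdot\|$ for the $l^2$ norm, $B_2$ for its unit ball, and $\|\cdot\|_{2,k}$ for its restriction to the first $k$ coordinates. The law of $X^n$ is $P_\theta$, with expectation $E_\theta$, and $\ell_\theta=dP_\theta/dP_0$. A prior $\Pi$ is a Borel probability measure on $l^2$. The coordinatewise posterior mean, which always exists by Lemma 1, is $\hat\theta_n$. A draw from the posterior is $\vartheta_n$, and $\Pi(\cdot\mid X^n)$ denotes posterior probability or expectation. Put
$$Z_n=\int \ell_\vartheta\,d\Pi(\vartheta),\qquad H_n(\theta)=E_\theta\log(\ell_\theta/Z_n),\qquad K_n=H_n(0).$$
Thus $H_n(\theta)$ is the Kullback–Leibler divergence between $P_\theta$ and the marginal law of the data.

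Restricting the integral to a ball and applying Jensen's inequality gives, under $P_\theta$,
$$\log(\ell_\theta/Z_n)\le-\log\Pi(\theta+\epsilon B_2)+n\epsilon^2/2+\zeta,\tag{2}$$
where $\zeta$ is centred Gaussian with variance at most $n\epsilon^2$. In particular, $H_n$ is finite and bounded on balls. Constants $C$ may change from line to line, and $\lesssim$ denotes inequality up to a constant not depending on $n$.

## 2 General case

Let $\Theta$ be a set of parameters and $A$ a set of functionals, and put $\|v\|_A=\sup_{a\in A}|\langle a,v\rangle|$. We compare
$$\mathcal R_n(\Theta,A)=\sup_{\theta\in\Theta}\ \sup_{a\in A}E_\theta\langle a,\hat\theta_n-\theta\rangle^2$$
with
$$\mathcal M_n(\Theta,A)=\inf_T\ \sup_{\theta\in\Theta}E_\theta\sup_{a\in A}\langle a,T-\theta\rangle^2 .$$
The first is the maximal risk of the Bayes estimator for one functional at a time. The second is the minimax risk for all functionals simultaneously.

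### 2.1 Assumptions

A set of sequences is *solid* if, whenever it contains $v$, it contains every $w$ with $|w_j|\le|v_j|$ for all $j$.

**$A_1$ On the parameters.** The set $\Theta$ is nonempty, convex and solid, and $\Theta\subset DB_2$ for some $D<\infty$.

**$A_2$ On the functionals.** The set $A$ is a nonempty solid set of finitely supported sequences.

**Remark 1.** Condition $A_1$ covers Sobolev ellipsoids, hyperrectangles, and bounded convex $l^p$ and Besov bodies. A solid class of infinite sequences $a$ is represented in $A_2$ by its truncations. The prior need not be supported by $\Theta$.

### 2.2 Results

**Theorem 1.** *There is a universal constant $C$ such that, under $A_1$ and $A_2$, every prior and every $n$ satisfy*
$$\mathcal M_n(\Theta,A)\le(1+K_n)\exp\Big(C\sqrt{\log(2+nD^2)}\Big)\,\mathcal R_n(\Theta,A).$$

The prior enters only through $K_n$. By (2), this number is small if the prior mass condition of Ghosal et al. (2000) holds at the origin with a fast rate. For a fixed prior, good performance at the origin is enough to make it small.

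**Proposition 1.** *Let $\Pi$ be fixed and $0<\gamma<1$. Suppose that either*

1. *$E_0\|\hat\theta_n\|^2=o(n^{\gamma-1})$, or*
2. *$n^{1-\gamma}\|\vartheta_n\|^2\to0$ in probability under $\theta=0$.*

*Then $K_n=o(n^\gamma)$.*

These results are proved in Appendices A.2 and A.3. Together they give the following.

**Corollary 1.** *If a fixed prior satisfies the assumption of Proposition 1 for every $\gamma\in(0,1)$, then for all $\Theta$ and $A$ satisfying $A_1$ and $A_2$,*
$$\mathcal R_n(\Theta,A)\ge n^{-o(1)}\mathcal M_n(\Theta,A).$$

**Remark 2.** The origin belongs to every Sobolev ball. Hence the corollary applies to every fixed prior that adapts in $l^2$ over the whole Sobolev scale, with or without logarithmic losses. By translating the prior and the data, the origin may be replaced by any point of $\frac12\Theta$.

### 2.3 Examples

#### 2.3.1 Continuous functionals

Take $\Theta=\Theta_\beta(L)$, and let $A$ consist of the finitely supported $a$ with $\sum_j j^{2s}a_j^2\le1$, where $0\le s<1/2$. The estimator $X^n$ has risk at most $1/n$ for each member of $A$. The minimax risk in the dual norm $\|\cdot\|_A$ has the classical order $n^{-(2\beta+2s)/(2\beta+1)}$. By Corollary 1, every fixed adaptive prior has maximal risk at least $n^{-(2\beta+2s)/(2\beta+1)-o(1)}$ over these regular functionals.

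#### 2.3.2 Density

The same phenomenon occurs with independent observations, by a separate argument. Let $X_1,X_2,\dots$ have density $p$ on $[0,1]$, and let $\hat p_n$ be the predictive density of a fixed prior after $n$ observations. The analogue of $H_n$ is
$$H_n(p)=\sum_{t=0}^{n-1}E_p\,\mathrm{KL}(p,\hat p_t).$$
For $\beta>0$, let $\mathcal H_\beta(L)$ be the set of densities for which $p-1$ has $\beta$-Hölder norm at most $L$. The largest bias of the predictive probability of a single event is
$$b_n=\sup_{p\in\mathcal H_\beta(L)}\ \sup_{B}\Big|E_p\int_B\hat p_n-\int_Bp\Big| .$$

**Proposition 2.** *If $H_n(1)=o(n^{1/(2\beta+1)})$, then $\limsup_n n^{\beta/(2\beta+1)}b_n>0$.*

The proof is in Appendix A.4. The bias for one event is thus as large as the minimax error for the whole density in total variation.

**Remark 3.** General estimators do better by a power of $n$. Uniformity can be tested against members of $\mathcal H_\beta(L)$ at $L^2$ distance of order $n^{-2\beta/(4\beta+1)}$ (Ingster, 1987). A majority vote over $O(\log n)$ subsamples gives error probabilities at most $n^{-2}$ at distance $\rho_n\asymp(\log n/n)^{2\beta/(4\beta+1)}$. If the test accepts, report the uniform density. Otherwise report a histogram fine enough to have $L^1$ bias at most $1/n$, mixed with the uniform density with weight $1/n$. The Kullback–Leibler risk at $p=1$ is at most $n^{-2}\log n$, and every event has root mean square error $O(\rho_n)$.

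## 3 Application to functionals with bounded coefficients

We return to model (1). Let $\nu$ be the uniform product measure on $\mathcal C=[-1,1]^{\mathbb N}$. A *procedure* $T_n$ is a possibly randomised estimator of the sequence $\theta$. Both $\hat\theta_n$ and $\vartheta_n$ are procedures. Put
$$R_n(a,\theta)=E_\theta\big(a(T_n)-a(\theta)\big)^2,$$
where a divergent series counts as an infinite error. For $T_n=\vartheta_n$, this is the expected posterior risk.

We say that $T_n$ *beats $v_n$ on $\Theta$ for $a$* if
$$\sup_{\theta\in\Theta}E_\theta\min\big\{1,\,(a(T_n)-a(\theta))^2/v_n\big\}\longrightarrow0 .$$
This is weaker than a maximal risk of order $o(v_n)$. For $\vartheta_n$, it says that the posterior of $a(\theta)$ contracts uniformly at a rate $o(\sqrt{v_n})$.

### 3.1 Adaptation with a fixed prior

**Theorem 2.**

*(i) Let $\Pi$ be any fixed prior, $\beta>1/2$ and $L>0$. Suppose that one of the following holds for all $a$ in a set of positive $\nu$-measure:*

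- *the posterior mean has $R_n(a,0)=o(n^{-2\beta/(2\beta+1)})$;*
- *the posterior draw beats $n^{-2\beta/(2\beta+1)}$ on $\{0\}$ for $a$.*

*Then, for $\nu$-almost every $a$, neither $\hat\theta_n$ nor $\vartheta_n$ beats $v_n^B(\beta)$ on $\Theta_\beta(L)$. Moreover, for both procedures and all large $n$,*
$$\sup_{a\in\mathcal C}\ \sup_{\theta\in\Theta_\beta(L)}R_n(a,\theta)\gtrsim v_n^B(\beta),$$
*even if $a$ is restricted to be finitely supported.*

*(ii) Let $\kappa$ and $q$ be independent, with $P(\kappa=i)\propto e^{-3i}$ for $i\ge1$ and $q$ standard exponential. Given these, let $\vartheta_j\sim N(0,j^{-2q})$ independently for $j\le\kappa$, and let $\vartheta_j=0$ for $j>\kappa$. For all $\beta>1/2$ and $L>0$, this fixed prior satisfies*
$$\sup_{\theta\in\Theta_\beta(L)}E_\theta\,\Pi\Big(\sup_{a\in\mathcal C}\big(a(\vartheta)-a(\theta)\big)^2\,\Big|\,X^n\Big)\lesssim v_n^B(\beta).$$

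The proof is in Appendix A.5. The supremum over $a$ is outside the expectation in (i) and inside it in (ii). In this example, the principle of Section 2 therefore holds without the factor $n^{o(1)}$.

**Remark 4.** The exponent in the assumption of (i) cannot be lowered. For $\beta-1/2\le\alpha<\beta$, the prior $\bigotimes_jN(0,j^{-2\alpha-1})$ has risk $O(n^{-2\alpha/(2\alpha+1)})$ at the origin. Its maximal risk on $\Theta_\beta(L)$ is $O(n^{-(2\beta-1)/(2\alpha+1)})=o(v_n^B(\beta))$; see Knapik et al. (2011).

### 3.2 Adaptation with arbitrary procedures

For $n\ge2$ and $k=1,2,4,\ldots\le n$, consider the block $\{k,\dots,2k-1\}$. Put
$$x=4\log n,\qquad t_k=2\sqrt{kx}+6x,\qquad g=n/(n+1).$$
Under the prior $\Pi_n$, the blocks are independent and all later coordinates vanish. Each block is either zero or $N(0,I_k)$, and the prior odds in favour of the Gaussian component are
$$(n+1)^{k/2}\exp\{-g(k+4t_k)/2\}.\tag{3}$$
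Block priors whose odds cancel the factor $n^{-k/2}$ in the Bayes factor were introduced by Hoffmann et al. (2015, Section 3.2). The finer tuning in (3) puts the switch at the detection boundary.

**Theorem 3.**

*(i) Let $T_n$ be any procedure, $\beta>1/2$ and $L>0$. Suppose that, for some $\psi>(4\beta-1)/(4\beta+1)$, we have $R_n(a,0)=o(n^{-\psi})$ on a set of positive $\nu$-measure. Then, for $\nu$-almost every $a$, $T_n$ does not beat $v_n^F(\beta)$ on $\Theta_\beta(L)$. Moreover, for all large $n$,*
$$\sup_{a\in\mathcal C}\ \sup_{\theta\in\Theta_\beta(L)}R_n(a,\theta)\gtrsim v_n^F(\beta).$$

*(ii) Under $\Pi_n$, both $\hat\theta_n$ and $\vartheta_n$ satisfy, for all $\beta>1/2$ and $L>0$,*
$$\sup_{a\in\mathcal C}\ \sup_{\theta\in\Theta_\beta(L)}R_n(a,\theta)\lesssim v_n^F(\beta).$$

The proof is in Appendix A.6. The rate comes from signal detection (Ingster and Suslina, 2003). Its logarithm arises in the same way as for quadratic functionals in Efromovich and Low (1996).

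**Remark 5.** Two smoothness classes already separate fixed priors from general procedures. Let $\beta_2>(3\beta_1+1)/2$, so that $v_n^F(\beta_2)=o(n^{-2\beta_1/(2\beta_1+1)})$. Suppose a fixed prior attains $v_n^F(\beta_2)$ on $\Theta_{\beta_2}(L)$ for a set of functionals of positive measure. Then, for almost every functional, it cannot beat $v_n^B(\beta_1)$ on $\Theta_{\beta_1}(L)$.

### 3.3 Lower bound under pointwise loss

A prior is *sign symmetric* if it is invariant under arbitrary changes of sign of the coordinates. Examples include sieve priors with a symmetric density, centred hierarchical Gaussian series priors, and symmetric spike and slab priors in the given basis. For such priors the lower bound holds for the specific functional $\mathbf 1(\theta)=\sum_j\theta_j$, the point value studied by Arbel et al. (2013).

**Corollary 2.** *Let $\Pi$ be fixed and sign symmetric. Suppose that $K_n=o(n^{1/(2\beta+1)})$, or that one of the two conditions of Theorem 2(i) holds for $a=\mathbf 1$. Then neither $\hat\theta_n$ nor $\vartheta_n$ beats $v_n^B(\beta)$ on $\Theta_\beta(L)$ for $\mathbf 1$. For all large $n$, both satisfy*
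$$\sup_{\theta\in\Theta_\beta(L)}R_n(\mathbf 1,\theta)\gtrsim n^{-(2\beta-1)/(2\beta+1)} .$$

The Gaussian sieve prior of Arbel et al. has $K_n=O(\log n)$ by (2). The corollary therefore removes the logarithm from their Proposition 4. It also shows that no sign symmetric modification of their prior adapts at a better rate over the Sobolev scale.

## A Appendix

### A.1 Five technical lemmas

Multiplying the parameter and the data by $\sqrt n$ reduces any statement about a single $n$ to the case $n=1$. In Lemmas 1 and 2 we take $n=1$, drop the index, and put
$$G(\theta)=E_\theta\log Z=\|\theta\|^2/2-H(\theta),\qquad m(\theta)=E_\theta\hat\theta .$$
The first lemma is an averaged form of the classical representation of a Bayes estimator through the gradient of the log marginal density (Brown, 1971).

**Lemma 1.** *The coordinates of $\hat\theta$ exist and are integrable, and $m(\theta)\in l^2$. For all $\theta,w\in l^2$,*
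$$G(\theta+w)\ge G(\theta)+\langle m(\theta),w\rangle,\tag{4}$$
$$\|m(\theta)-\theta\|\le\sqrt{2H(\theta)}\le\sqrt{2K}+\|\theta\|.\tag{5}$$
*If $V$ is a random vector taking finitely many values and $V'$ is an independent copy, then*
$$EG(V)\le\log Ee^{\langle V,V'\rangle}.\tag{6}$$

*Proof.* For finitely supported $w$, we have $Z(X+w)/Z(X)=\Pi(e^{\langle\vartheta,w\rangle}\mid X)$, which is almost surely finite. Hence $\hat\theta$ exists, and Jensen's inequality gives
$$\langle\hat\theta,w\rangle\le\log Z(X+w)-\log Z(X).$$
The right side is integrable because $H$ is finite. Applying this to $\pm w$ proves integrability. Taking expectations proves (4) for such $w$, or equivalently
$$0\le H(\theta+w)\le H(\theta)+\langle\theta-m(\theta),w\rangle+\|w\|^2/2.\tag{7}$$
Taking for $w$ the truncations of $m(\theta)-\theta$ gives the first inequality in (5).

The function $G$ is convex by Hölder's inequality and is bounded on balls, so it is continuous. Thus (4) and (7) extend to all $w\in l^2$. Applying (7) at the origin, with $\|m(0)\|\le\sqrt{2K}$, gives the second inequality in (5).

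Finally, let $f$ be the average of $\ell_V$ over the law of $V$. By Jensen's inequality,
$$EG(V)=E_0[f\log(Z/f)]+E_0[f\log f]\le\log E_0Z+\log E_0f^2=\log Ee^{\langle V,V'\rangle}.\qquad\square$$

The next lemma is the main step towards Theorem 1. The mean of a Bayes estimator maps a ball of infinite dimension to a set whose entropy is controlled by the squared radius.

**Lemma 2.** *There is a universal $C_1$ such that, for $\rho\ge\sqrt{1+2K}$ and $\lambda\ge1$, the set $m(\rho B_2)$ can be covered by at most $\exp(C_1\lambda^8\rho^2)$ balls of $l^2$ radius $\rho/\lambda$.*

*Proof.* Let $t=m(\theta)$ with $\|\theta\|\le\rho$. By (5), $\|t\|\le3\rho$ and $G(\theta)\ge-H(\theta)\ge-2\rho^2$. By (4), for every $w$,
$$\langle t,w\rangle\le G(w)-G(\theta)+\langle t,\theta\rangle\le G(w)+5\rho^2.\tag{8}$$

Let $S\subset m(\rho B_2)$ be finite, with pairwise distances greater than $\rho/\lambda$. Put $s=200\lambda^2$, and suppose that $|S|\ge2\exp(9s^4\rho^2/2)$. The function
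$$\Phi(c)=\sum_{t\in S}\exp(-s^4\|t-c\|^2/2)$$
attains its maximum over $l^2$ at a point $c$ of the convex hull of $S$, since projection onto that hull decreases every distance. We have $\Phi(c)\ge\Phi(0)\ge2$.

Draw $t\in S$ with probability proportional to its term in $\Phi(c)$. The inequality $\Phi(c+w/s^4)\le\Phi(c)$ reads
$$Ee^{\langle t-c,w\rangle}\le\exp\{\|w\|^2/(2s^4)\}\qquad\text{for all }w.\tag{9}$$
In particular $Et=c$. At most one point of $S$ lies within $\rho/(2\lambda)$ of $c$, and its probability is at most $1/2$. Hence $E\|t-c\|^2\ge\rho^2/(8\lambda^2)$.

Set $V=s(t-c)$, so that $\|V\|\le6s\rho$. By (9) with $w=sV'$, and then by (6), $EG(V)\le18\rho^2$. Now (8) gives
$$25\rho^2\le sE\|t-c\|^2=E\langle t,V\rangle\le23\rho^2,$$
a contradiction. Thus $|S|<2\exp(9s^4\rho^2/2)$, and a maximal separated set provides the covering. $\square$

The proof of the third lemma uses the exponential moment method of Zhang (2006).

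**Lemma 3.** *For every prior, every $n$, $\theta$ and $k$, and every $0<\tau\le1$,*
$$nE_\theta\Pi\big(\|\vartheta-\theta\|_{2,k}^2\mid X^n\big)\le4H_n(\theta)/\tau+\tau k .$$

*Proof.* Take $n=1$ and put
$$F=-\frac\tau2\|X-\theta\|_{2,k}^2+\frac k2\log(1+\tau)+\frac{\tau}{2(1+\tau)}\|\vartheta-\theta\|_{2,k}^2 .$$
The Laplace transform of the noncentral chi-square law gives $E_\vartheta e^F=1$. Therefore $\Pi(e^F\mid X)=U\ell_\theta/Z$, where $U=\int e^F\ell_\vartheta/\ell_\theta\,d\Pi$ has $E_\theta U=1$. Two applications of Jensen's inequality yield $E_\theta\Pi(F\mid X)\le H(\theta)$. The result follows from $E_\theta\|X-\theta\|_{2,k}^2=k$ and $\tau-\log(1+\tau)\le\tau^2/2$. $\square$

**Lemma 4.** *Let $0<\eta\le1/20$, $r>0$ and $u=nr^2$, with $u\le1\le uk$. Put $\theta_a=r(a_1,\dots,a_k,0,\dots)$. Draw $a$ from $\nu$, then $X^n$ from $P_{\theta_a}$, and apply a procedure $T$. Under this joint law, let $\pi=P(n\|T\|_{2,k}^2>\eta^3k)$. Then*
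$$P\big(|a(T)-a(\theta_a)|\le\eta rk\big)\le\pi+8\eta+C/k .$$
*If the $a_j$ are instead independent uniform signs, the bound is $\pi+3\eta+1/2$.*

*Proof.* Given $(X^n,T)$, the $a_j$ are independent. For $j\le k$, the conditional mean $\mu_j$ of $a_j$ is an odd function of $nrX_j^n$ whose derivative is a conditional variance, and so lies in $[0,1]$. Hence
$$E\mu_j^2\le n^2r^2E(X_j^n)^2\le u(1+u)\le2u .$$
The conditional second moment of $\sum_{j\le k}a_jT_j$ is at most $(\|\mu\|_{2,k}^2+1)\|T\|_{2,k}^2$. Chebyshev's inequality gives
$$P\Big(\Big|\sum_{j\le k}a_jT_j\Big|>\eta rk\Big)\le\pi+\frac{(2uk+1)\eta^3k/n}{\eta^2r^2k^2}\le\pi+3\eta .$$
Also $a(\theta_a)=r\sum_{j\le k}a_j^2\ge0.3\,rk$, except with probability $C/k$ under $\nu$, and always for signs.

Outside these exceptional events, an error of at most $\eta rk$ requires $\sum_{j>k}a_jT_j$ to fall in a given interval of length $2\eta rk$ contained in $[0.2\,rk,\infty)$. The variables $(a_j)_{j>k}$ are independent of $(a_1,\dots,a_k,X^n,T)$. Conditionally on the latter, the series either diverges almost surely or has a symmetric law. This bounds the probability of the interval by $1/2$.

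Under $\nu$, this law is also unimodal, being a limit of convolutions of centred uniform laws. Its density at $y>0$ is then at most $1/(2y)$, so the interval has probability at most $5\eta$. $\square$

**Lemma 5.** *Let $\phi(y)=y$ or $\phi(y)=\min(1,y)$. If $E_0\phi(a(T_n)^2/v_n)\to0$ for all $a$ in a set of positive $\nu$-measure, then $E_0\phi(\|T_n\|^2/v_n)\to0$.*

*Proof.* Every hyperplane section of a unit cube has volume at most $\sqrt2$ (Ball, 1986). Conditioning on all but finitely many coordinates gives $\nu(|a(t)|\le y)\le\sqrt2\,y/\|t\|$ for every nonzero sequence $t$, including the case $\|t\|=\infty$. If $\nu(F)\ge p$, it follows that
$$\int_F\phi(a(t)^2)\,d\nu(a)\ge\frac p2\,\phi\big(p^2\|t\|^2/8\big)\ge\frac{p^3}{16}\,\phi(\|t\|^2).$$
Let $2p$ be the measure of the set in the statement, and fix $\epsilon>0$. For large $n$, the set $F=\{a:E_0\phi(a(T_n)^2/v_n)\le\epsilon\}$ has measure at least $p$. Taking $t=T_n/\sqrt{v_n}$ and then expectations gives $E_0\phi(\|T_n\|^2/v_n)\le16\epsilon/p^3$. $\square$

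### A.2 Theorem 1

Take $n=1$, and assume that $b=\mathcal R_1(\Theta,A)^{1/2}$ is finite. Put
$$\rho_*=\sqrt{1+2K},\qquad J=\big\lceil\sqrt{\log(2+D^2)}\,\big\rceil,\qquad\lambda=e^J,\qquad\Theta^\rho=\Theta\cap\rho B_2 .$$
Then $\lambda^J\ge D$, and $\|m(\theta)-\theta\|_A\le b$ on $\Theta$.

For $v\in\Theta^1$ and $a\in A$, the Cauchy–Schwarz inequality gives
$$|\langle a,m(v)\rangle|=|E_0[\ell_v\langle a,\hat\theta\rangle]|\le e^{1/2}b .$$
Hence $\|v\|_A\le3b$ on $\Theta^1$, and by convexity
$$\|v\|_A\le3b\max(1,\|v\|),\qquad v\in\Theta.\tag{10}$$

*Step 1: local entropy.* Call a set $(h,d)$-small if it can be covered by at most $e^h$ sets of $\|\cdot\|_A$-diameter at most $d$. We claim that, for $\rho\ge\rho_*$,
$$\Theta^{\rho/\lambda}\text{ is }(h,d)\text{-small}\ \Longrightarrow\ \Theta^\rho\text{ is }(h+C_1\lambda^8\rho^2,\ 2d+4b)\text{-small}.\tag{11}$$

Partition $\Theta^\rho$ according to which ball of Lemma 2 contains $m(\theta)$. Fix $\theta^\circ$ in one part. For $\theta$ in the same part, put
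$$v=(\theta-\theta^\circ)/2\in\Theta,\qquad z=(m(\theta)-m(\theta^\circ))/2 .$$
Then $\|z\|\le\rho/\lambda$ and $\|v-z\|_A\le b$. Let $z_j'$ be the median of $0$, $z_j$ and $v_j$. It satisfies $|z_j'|\le\min(|z_j|,|v_j|)$ and $|v_j-z_j'|\le|v_j-z_j|$. Since $\Theta$ and $A$ are solid,
$$z'\in\Theta^{\rho/\lambda},\qquad\|\theta-\theta^\circ-2z'\|_A\le2b .$$
Subdividing the part according to which covering set contains $z'$ proves (11).

By (10), $\Theta^\rho$ is $(0,6b\rho_*)$-small when $\rho<\rho_*$. Starting from any $\rho\le\lambda^J$, at most $J+1$ applications of (11) reach this case. Put $\delta=20\cdot2^Jb\rho_*$. For $l=1,\dots,J$, we obtain a $\delta$-net $\mathcal N_l\subset\Theta^{\lambda^l}$ of $\Theta^{\lambda^l}$, in $\|\cdot\|_A$, with
$$\log|\mathcal N_l|\le2C_1\lambda^{8+2l}.\tag{12}$$

*Step 2: a simultaneous estimator.* We use tests against convex sets, in the tradition of Birgé (1983), and combine them in a polyhedral estimator as in Juditsky and Nemirovski (2020).

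Let $s_0=0$ and $s_{i+1}=2s_i+2\delta$. For $c\in\mathcal N_l$ and $0\le i\le J$, consider the convex set
$$S_{c,i}=\{v\in\Theta:\|v-c\|_A\le s_i+\delta\}.$$
Whenever its $l^2$ distance from the origin is at least $\lambda^{l-2}$, choose a unit vector $e$ with $\langle e,v\rangle\ge\lambda^{l-2}$ on $S_{c,i}$. Let $U_l$ be the set of these vectors. Define the seminorm
$$N(v)=\max_{l\le J}\ \max_{e\in U_l}\lambda^{2-l}|\langle e,v\rangle|,$$
where an empty maximum is zero. Put $\Delta=s_{J+1}+\delta\le2^{J+2}\delta$.

We show that $N(v)\ge1$ for every $v\in\Theta$ with $\|v\|_A>\Delta$. For $i\le J+1$, let
$$r_i=\inf\{\|w\|:w\in\Theta,\ \|w-v\|_A\le s_i\}.$$
Each such $w$ has $\|w\|_A>\delta\ge3b$, so $\|w\|>1$ by (10). Thus $\lambda^J\ge r_0\ge\dots\ge r_{J+1}\ge1$, and $r_i<\lambda r_{i+1}$ for some $i\le J$.

Choose $w\in\Theta$ with $\|w-v\|_A\le s_i$ and $\|w\|\le\lambda r_{i+1}$. Choose $l\in\{1,\dots,J\}$ with $\lambda^{l-1}<\|w\|\le\lambda^l$, and $c\in\mathcal N_l$ with $\|w-c\|_A\le\delta$. Then $S_{c,i}$ contains $v$, and all its points are within $s_{i+1}$ of $v$ in $\|\cdot\|_A$. Its distance from the origin is therefore at least $r_{i+1}>\lambda^{l-2}$. This gives $N(v)\ge1$.

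Applying this to $v/t$ for $t>\max(1,N(v))$ yields
$$\|v\|_A\le\Delta\max(1,N(v)),\qquad v\in\Theta.\tag{13}$$

Choose $T$ measurably from a countable dense subset of $\Theta$ so that $N(X-T)\le\inf_{\theta'\in\Theta}N(X-\theta')+1$. Under $\theta\in\Theta$, we have $N(T-\theta)\le2N(\xi)+1$. Applying (13) to $(T-\theta)/2$ gives
$$\|T-\theta\|_A\le2\Delta(1+N(\xi)).$$
Since $|U_l|\le(J+1)|\mathcal N_l|$, the Gaussian maximal inequality and (12) give $EN(\xi)^2\le CJ\lambda^{12}$. The risk of $T$ is thus at most $e^{CJ}(1+K)b^2$, which proves the theorem. $\square$

### A.3 Proposition 1

*First assumption.* We use the relation between divergence and cumulative risk, as in Duncan (1970) and Barron (1999). Under $P_0$, realise $X^t=W(t)/t$, where the $W_j$ are independent Brownian motions. Then
$$Z_t=\int\exp\{\langle\vartheta,W(t)\rangle-t\|\vartheta\|^2/2\}\,d\Pi(\vartheta)$$
is a positive continuous martingale, and $dZ_t=Z_t\langle\hat\theta_t,dW(t)\rangle$.

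For $\Pi$ restricted to a ball, this identity follows from Itô's formula and the stochastic Fubini theorem. As the radius grows, the restricted martingales converge to $Z$ in $L^1$, hence locally uniformly in probability. Their integrands therefore converge to the integrand of $Z$, in $L^2_{\mathrm{loc}}(dt)$ in probability. They also converge coordinatewise to $Z_t\hat\theta_t$ by dominated convergence, which proves the identity.

Itô's formula for $\log Z_t$ now gives, for $n\ge n_0$ and $n_0$ large,
$$K_n=K_{n_0}+\frac12\int_{n_0}^nE_0\|\hat\theta_t\|^2\,dt=o(n^\gamma).$$
The stochastic integral has mean zero because the displayed integral is finite.

*Second assumption.* There are radii $\epsilon_t$ with $t\epsilon_t^2=o(t^\gamma)$ such that, for large $t$, the ball $B^t=\epsilon_tB_2$ has posterior mass at least $1/2$ with probability at least $3/4$. In particular $\Pi(B^t)>0$. By Markov's inequality, $\int_{B^t}\ell_\vartheta\,d\Pi\le8\Pi(B^t)$ with probability at least $7/8$. By (2), $Z_t\ge\Pi(B^{t/2})\exp(-t\epsilon_{t/2}^2/2)$ with probability at least $1/2$.

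These three events intersect, so
$$\Pi(B^t)\ge\tfrac1{16}\,\Pi(B^{t/2})\exp(-t\epsilon_{t/2}^2/2).$$
Iterating along $t=2^i$ gives $-\log\Pi(B^{2^i})=o(2^{i\gamma})$. For $2^{i-1}<n\le2^i$, take expectations in (2) with the ball $B^{2^i}$ to obtain $K_n=o(n^\gamma)$. $\square$

### A.4 Proposition 2

Let $m_t$ be the marginal density of $t$ observations. By the chain rule, $H_t(p)=\mathrm{KL}(p^{\otimes t},m_t)$. The assumption implies that every $\log m_t$ is Lebesgue integrable.

Let $\int h=0$ and $|h|\le r\le1/2$, and suppose that $p_s=1+sh$ belongs to $\mathcal H_\beta(L)$ for $0\le s\le1$. Differentiating, and using the symmetry of $m_t$ and $\int h=0$, gives
$$\partial_sH_t(p_s)=t\,E_{p_s}\int h\log(p_s/\hat p_{t-1}).$$
Write $p\log(p/\hat p)=(p-\hat p)+\{p\log(p/\hat p)-p+\hat p\}$. The term in braces is nonnegative and integrates to $\mathrm{KL}(p,\hat p)$. Since $|h/p_s|\le2r$,
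$$\partial_sH_t(p_s)\le2rt\,\{2b_{t-1}+H_t(p_s)-H_{t-1}(p_s)\}.$$

Let $N_s$ be binomial with parameters $n$ and $e^{-2rs}$. For any function $f$,
$$\partial_sEf(N_s)=-2r\,E\big[N_s\{f(N_s)-f(N_s-1)\}\big].$$
The increments of $H$ therefore cancel in the derivative of $EH_{N_s}(p_s)$. Integrating over $s$ gives
$$EH_{N_1}(1+h)\le H_n(1)+4r\max_{1\le t\le n}tb_{t-1}.\tag{14}$$

Fix a nonzero smooth function $\varphi$ supported in $(0,1)$, with $\int\varphi=0$ and $|\varphi|\le1$. Take $k=\lceil n^{1/(2\beta+1)}\rceil$, $r=ck^{-\beta}$, and
$$h(y)=r\sum_{j\le k}\sigma_j\varphi(ky-j+1),$$
where the $\sigma_j$ are independent uniform signs. For small $c$, every $p_s$ belongs to $\mathcal H_\beta(L)$.

Let $t=\lceil n/2\rceil$. The average of $H_t(1+h)$ over $\sigma$ is at least the mutual information $I(\sigma;X_1,\dots,X_t)$, which is at least $\sum_jI(\sigma_j;X_1,\dots,X_t)$. Since $tr^2/k\asymp1$ and $t/k\to\infty$, the central limit theorem shows that the sign of $\sum_{i\le t}\varphi(kX_i-j+1)$ equals $\sigma_j$ with probability at least $1/2+c'$, for some $c'>0$. The total information is therefore $\gtrsim k$.

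For large $n$ we have $P(N_1\ge t)\ge1/2$, and $H_t$ is nonnegative and nondecreasing in $t$. Averaging (14) over $\sigma$ gives
$$\max_{1\le t\le n}tb_{t-1}\gtrsim k/r\asymp n^{(\beta+1)/(2\beta+1)} .$$
This excludes $b_n=o(n^{-\beta/(2\beta+1)})$. $\square$

### A.5 Theorem 2 and Corollary 2

*Proof of Theorem 2(i).* Lemma 5 and Proposition 1 give $K_n=o(n^{1/(2\beta+1)})$. Fix $0<\eta\le1/50$, and put
$$u=\eta^8,\qquad k=\lfloor(Ln)^{1/(2\beta+1)}\rfloor,\qquad r=\sqrt{u/n}.$$
Then $\theta_a\in\Theta_\beta(L)$ for every $a\in\mathcal C$, and $(rk)^2\asymp v_n^B(\beta)$.

For large $n$ we have $\max(1,2K_n)\le uk$. Since $n\|\theta_a\|^2\le uk$, the rescaled form of (5) gives $H_n(\theta_a)\le2uk$. Lemma 3 with $\tau=\sqrt u$ yields
$$nE_{\theta_a}\|T_n-\theta_a\|_{2,k}^2\le9\sqrt u\,k$$
for $T_n=\vartheta_n$, and also for $T_n=\hat\theta_n$ by Jensen's inequality. Hence $nE_{\theta_a}\|T_n\|_{2,k}^2\le16\eta^4k$, and $\pi\le16\eta$ in Lemma 4.

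Let $p_n(a)=P_{\theta_a}(|a(T_n)-a(\theta_a)|\le\eta rk)$. We have shown that
$$\int p_n\,d\nu\le24\eta+o(1).\tag{15}$$
If $T_n$ beats $v_n^B(\beta)$ on $\Theta_\beta(L)$ for $a$, then $p_n(a)\to1$. By Fatou's lemma along the integers, all such $a$ lie in a set of measure at most $24\eta$. Since $\eta$ is arbitrary, they form a null set.

Taking $\eta=1/50$ in (15) gives the risk bound for all large $n$. The same argument applied to the truncation of $T_n$ at $k$ gives it for finitely supported $a$. $\square$

*Proof of Theorem 2(ii).* Let $n$ be large, $k=\lceil n^{1/(2\beta+1)}\rceil$ and $\theta\in\Theta_\beta(L)$. Constants in this proof depend only on $\beta$ and $L$.

We begin with a standard prior mass calculation. The event
$$\kappa=k,\qquad\beta+\tfrac12-\tfrac1{2\log k}\le q\le\beta+\tfrac12$$
has prior probability at least $e^{-Ck}$. On the ball $\|\vartheta-\theta\|_{2,k}\le k^{-\beta}$ of $\mathbb R^k$, we have $\sum_{j\le k}j^{2\beta+1}\vartheta_j^2\le2(L+1)k$. The conditional prior density there is therefore at least
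$$e^{-Ck}(k!)^q\ge e^{-C'k}k^{k(\beta+1/2)}.$$
The ball contains a cube of side $k^{-\beta-1/2}$, and $\sum_{j>k}\theta_j^2\le Lk^{-2\beta}$. Hence
$$\Pi\big(\|\vartheta-\theta\|^2\le(1+L)k^{-2\beta}\big)\ge e^{-Ck}.$$
By (2), $\Lambda=\log(\ell_\theta/Z_n)$ satisfies $E_\theta\Lambda_+^2\lesssim k^2$.

Put $\bar\kappa=\max(\kappa,k)$ and
$$F=\bar\kappa+\sqrt n\sum_{j\le\bar\kappa}|X_j^n-\vartheta_j|\ge1 .$$
Since $Ee^{|\xi_1|}\le2e^{1/2}$, we have $E_\vartheta e^F\le e^{2.2\bar\kappa}$. Thus $U=\int e^F\ell_\vartheta/\ell_\theta\,d\Pi$ satisfies $E_\theta U\le Ce^{2.2k}$, and $\Pi(e^F\mid X^n)=Ue^\Lambda$. The function $\log^2$ is concave on $[e,\infty)$, so
$$E_\theta\Pi(F^2\mid X^n)\le E_\theta(\log U+\Lambda)^2\le2\log^2(e+E_\theta U)+2E_\theta\Lambda_+^2\lesssim k^2 .$$

Let $S=\sup_{i\ge0}\sum_{j\le i}(|\xi_j|-2)$. Then $S\ge0$ and $Ee^S\le\sum_i(2e^{-3/2})^i<\infty$. By the triangle inequality,
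$$\sup_{a\in\mathcal C}|a(\vartheta)-a(\theta)|=\sum_j|\vartheta_j-\theta_j|\le\frac{2F+S}{\sqrt n}+\sum_{j>k}|\theta_j| .$$
The last sum is $\lesssim k^{1/2-\beta}$ by the Cauchy–Schwarz inequality. The expected posterior risk is therefore $\lesssim k^2/n+k^{1-2\beta}\lesssim v_n^B(\beta)$. $\square$

*Proof of Corollary 2.* Let $\sigma$ be a sequence of signs, and let $\sigma\theta$ denote the coordinatewise product. By sign symmetry, the error for the functional $\sigma$ under $P_{\sigma\theta}$ has the same law as the error for $\mathbf 1$ under $P_\theta$. An assumption on $\mathbf 1$ at the origin therefore holds uniformly over all $\sigma$.

For independent uniform signs, the Paley–Zygmund inequality gives $P(\sigma(t)^2\ge\|t\|^2/4)\ge3/16$ when $t\in l^2$. The series diverges almost surely when $t\notin l^2$. Averaging over $\sigma$ verifies the assumption of Proposition 1. Thus $K_n=o(n^{1/(2\beta+1)})$ in every case.

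Now repeat the proof of Theorem 2(i) with $\eta=1/50$, using the version of Lemma 4 for signs. By the equality in law above, at $\theta=r(1,\dots,1,0,\dots)$ with $k$ nonzero entries,
$$P_\theta\big(|\mathbf 1(T_n)-\mathbf 1(\theta)|\le\eta rk\big)\le\tfrac12+19\eta=0.88$$
for all large $n$. Both conclusions follow. $\square$

### A.6 Theorem 3

Put $k_n=(n/\sqrt{\log n})^{2/(4\beta+1)}$, so that $v_n^F(\beta)=k_n^{1-2\beta}$.

*Proof of (i).* By Lemma 5, $nE_0\|T_n\|^2=o(n^{1-\psi})$. Let $\omega=2/(4\beta+1)-(1-\psi)>0$. Take
$$k=\lceil Mk_n\rceil,\qquad r^2=Lk^{-2\beta-1},\qquad u=nr^2,$$
with $M$ so large that $ku^2\le\omega\log n$. Then $\theta_a\in\Theta_\beta(L)$, $u\to0$, $uk\to\infty$, and $(rk)^2\asymp v_n^F(\beta)$.

The mixture $\int P_{\theta_a}d\nu$ has a density with respect to $P_0$ whose second moment is
$$E\exp\Big(u\sum_{j\le k}a_ja_j'\Big)\le e^{ku^2/2}\le n^{\omega/2},$$
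where $a'$ is an independent copy of $a$. For fixed $\eta$, Markov's inequality gives
$$P_0(n\|T_n\|_{2,k}^2>\eta^3k)\lesssim n^{-\omega}\log n .$$
By the Cauchy–Schwarz inequality, the probability $\pi$ in Lemma 4 tends to zero. Hence (15) holds with $8\eta$ in place of $24\eta$, and the argument following (15) completes the proof. $\square$

*Proof of (ii).* By Jensen's inequality, it suffices to treat $\vartheta_n$. For the block $B=\{k,\dots,2k-1\}$, put
$$Q=n\sum_{j\in B}(X_j^n)^2,\qquad\mu=n\sum_{j\in B}\theta_j^2\le Lnk^{-2\beta}.$$
The Bayes factor of the Gaussian component is $(n+1)^{-k/2}e^{gQ/2}$. By (3), its posterior odds are $\exp\{g(Q-k-4t_k)/2\}$.

The deviation inequality for noncentral chi-square variables (Birgé, 2001, Lemma 8.1) gives, with probability at least $1-2e^{-x}$,
$$|Q-k-\mu|\le2\sqrt{(k+2\mu)x}+2x\le\mu/2+t_k .$$
Let $I$ indicate that the posterior draw uses the Gaussian component. Since $gt_k/2\ge x$,
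$$\mu\le t_k\ \Rightarrow\ P(I=1)\le3n^{-4},\qquad\mu\ge12t_k\ \Rightarrow\ P(I=0)\le3n^{-4}.\tag{16}$$

Given $I=1$ and the data, the block has law $N(gX_B^n,(g/n)I_k)$. Its contribution to the error can therefore be written
$$e_B=(gI-1)\sum_{j\in B}a_j\theta_j+IY,$$
where $Y$ is centred Gaussian with variance at most $2k/n$, though not independent of $I$. We have
$$\Big|\sum_{j\in B}a_j\theta_j\Big|\le\sqrt{k\mu/n}\le\sqrt L\,k^{1/2-\beta},\qquad\|IY\|_{L^2}\le C\,P(I=1)^{1/4}\sqrt{k/n}.$$

Choose $M$ so that $Lnk^{-2\beta}\le t_k$ whenever $k>Mk_n$. For these blocks, (16) gives
$$\|e_B\|_{L^2}\lesssim k^{1/2-\beta}+1/n .$$
For $k\le Mk_n$, either $\mu<12t_k$, or $\|gI-1\|_{L^2}\lesssim1/n$ by (16). In both cases
$$\|e_B\|_{L^2}\lesssim\sqrt{kt_k/n}.$$
The coordinates beyond the last block contribute at most $\sum_{j>n}|\theta_j|\lesssim n^{1/2-\beta}$. Summing over the dyadic blocks with Minkowski's inequality gives
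$$R_n(a,\theta)^{1/2}\lesssim\Big(\frac{k_n^{3/2}\sqrt{\log n}}{n}\Big)^{1/2}+k_n^{1/2-\beta}+\frac{\log n}{n}+n^{1/2-\beta}\lesssim k_n^{1/2-\beta},$$
uniformly over $a\in\mathcal C$ and $\theta\in\Theta_\beta(L)$. $\square$
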